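# Beyond Memory Allocation: The Worst-Case Memory–Capacity Law of a Quantum Switch with One-Slot Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much capacity a quantum switch with $N$ clients retains if it can hold only $M=\mu N$ qubits while it waits to learn which links succeeded. Each client is sent one qubit per slot over a heralded erasure link, local operations are ideal, no quantum state outlives its slot, and delivered states must be exact. We measure the fraction of the full-memory capacity region that can be guaranteed for all request types and link probabilities. For bipartite requests, allocating memories to clients guarantees a fraction $\mu^2$. We prove that the best fraction over *all* quantum protocols is $(2+o(1))\,\mu/\log_2(1/\mu)$, where first $N\to\infty$ and then $\mu\to0$. It is attained by a policy (MWS) that stores a superposition of client subsets and computes one maximum weighted matching per slot. For requests with up to $k$ clients, $k$ fixed, the best fraction is $\mu^{\lceil k/2\rceil}$ up to logarithmic factors, whereas allocation gives $\mu^k$.

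## I. Introduction

A quantum switch entangles its clients in two steps. It sends them qubits that are entangled with its own memory, and it measures the memory after learning which qubits arrived. Memory is scarce, and it must be committed before the link outcomes are known. When links are lossy, most of it is spent on clients that cannot be served.

Promponas, Valls, and Tassiulas [1] formulated this problem for a switch with $M$ memories and $N>M$ clients. Their switch selects $M$ clients in each slot and attempts one link-level entanglement (LLE) with each. They found the resulting capacity region and a throughput optimal policy, MEW. Later work treats more flexible allocations [2], age-based objectives [3], polynomial-time scheduling with finite buffers [4], and the comparison with all-photonic switches [5]. The storage needed to distribute graph states, or to meet a list of requests from a preshared state, is studied in [6], [7].

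The capacity region in [1] describes one way of using memory: a memory qubit holds half of a Bell pair with one client. However, $M$ qubits can be entangled with all $N$ clients at once. In this paper, we ask whether that helps, and how much any use of $M$ qubits could help.

We keep the link model and the one-slot lifetime of [1], and we assume ideal operations and exact output states. Our figure of merit is the largest fraction of the full-memory capacity region that is supported on *every* instance. Write $\mu=M/N$ and let $N\to\infty$. Our contributions are the following:

- We propose MWS, a max-weight policy with superposed allocation (Section III-B). For bipartite requests it guarantees a fraction $(2+o(1))\mu/\log(1/\mu)$ as $\mu\to0$. Allocation policies, including MEW, guarantee only $\mu^2$. Thus, the capacity region of [1] can be exceeded by an unbounded factor with the same memory and links.
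- We prove a matching converse, including the constant 2 (Section IV-A). It covers every state the switch may prepare and all subsequent local operations and classical communication (LOCC). The worst-case instance has very lossy links and a request type for every pair of clients.
- For requests with up to $k$ clients, we show that the optimal fraction is $\mu^{\lceil k/2\rceil}$ within a factor $O_k(\log^{\lfloor k/2\rfloor}(1/\mu))$, against $\mu^k$ for allocation (Section IV-B).

MWS combines two known ideas. Swapping two identical weakly entangled pairs yields a Bell pair as often as concentrating one of them does [8], [9], and the location of a rare excitation fits in logarithmically many qubits [10]. Our scaling laws also have a classical counterpart: Rashtchian and Raynaud [11] bound the number of nearby pairs in a set of $2^M$ binary strings, and their bounds have the same form as the rates of MWS. An exponent $k/2$ appears as well in quantum random access codes for parities of uniform bits [12]. Neither result covers arbitrary entangled states of the switch and its clients.

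Our main technical step is a decomposition that holds for every such state (Lemma 2). It uses conditioning on measured qubits, as in Brandão and Harrow [13], and the recovery map of Junge et al. [14]. Recovery maps were used earlier to regenerate subsystems in monogamy arguments by Li and Winter [15].

All logarithms are in base 2, $h$ is the binary entropy on $[0,1/2]$, and $(a)_j=a(a-1)\cdots(a-j+1)$.

## II. Quantum Switch Model & Operation

### A. Requests, links, and memory allocation

There are $R$ request types. Type $r$ asks for a GHZ state on a set $\Omega(r)\subseteq\{1,\dots,N\}$ with $2\le|\Omega(r)|\le k$. A *bipartite* request has $|\Omega(r)|=2$ and asks for a Bell pair. The arrivals $A(t)\in\{0,1\}^R$ are i.i.d. over slots with mean $\lambda$, and the queues follow

$$Q(t+1)=[Q(t)-b(t)]^++A(t),$$

where $b(t)\in\{0,1\}^R$ marks the requests served.

In every slot, the link to client $n$ carries one qubit, which arrives with probability $p_n$ independently of everything else. The set $K$ of working links is then announced. We write $\mathcal B(K)$ for the binary vectors that select pairwise disjoint sets $\Omega(r)\subseteq K$.

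An *allocation policy* [1] chooses a set $D$ of at most $M$ clients before it sees $K$, and then serves a vector in $\mathcal B(K\cap D)$. Its capacity region $\Lambda_M$ consists of the rate vectors dominated by the expected service of a randomized rule of this kind. In particular, $\Lambda_N$ is the *full-memory* capacity region.

### B. General protocols

A *protocol with $M$ memories* operates as follows in each slot.

1. The switch prepares any state of an $M$-qubit register $S$ and $N$ outgoing qubits. It may use classical randomness and unlimited classical storage.
2. It sends one qubit over each link, and $K$ is announced.
3. The switch and the clients in $K$ run any finite LOCC procedure and declare a vector $b\in\mathcal B(K)$. Whenever $b_r=1$, the clients in $\Omega(r)$ must hold an exact GHZ state.

No quantum state is carried to the next slot. The outgoing qubits may be entangled with one another, so this definition includes sending Bell pairs directly to clients and using erasure codes.

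Let $\Lambda^{\rm q}_M$ be the closure of the set of rate vectors dominated by the expected service of such a protocol. Given the classical history, every slot runs one of these protocols. Hence, no policy can support rates outside $\Lambda_M^{\rm q}$.

### C. Guaranteed fraction of capacity

We define $\eta_k(N,M)$ as the largest $\eta$ such that

$$\eta\,\Lambda_N\subseteq\Lambda_M^{\rm q}$$

for all request types with at most $k$ clients and all link probabilities. We define $\eta_k^{\rm alloc}(N,M)$ in the same way with $\Lambda_M$ in place of $\Lambda_M^{\rm q}$. Finally, $\underline\eta_k(\mu)$ and $\overline\eta_k(\mu)$ denote the lower and upper limits of $\eta_k(N,\lceil\mu N\rceil)$ as $N\to\infty$.

## III. Capacity with Allocated and Superposed Memory

In this section, we first compute what allocation guarantees (Section III-A). We then present MWS (Section III-B) and show that its advantage persists in a busy switch (Section III-C).

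### A. The cost of allocation

**Proposition 1.** *For $2\le k\le M\le N$, we have $\eta_k^{\rm alloc}(N,M)=(M)_k/(N)_k$.*

*Proof:* Take a full-memory rule and an independent, uniformly random $M$-set $D$. Simulate the links outside $D$ with coins, run the rule, and serve the selected requests contained in $D$. A request of size $j\le k$ keeps a fraction $(M)_j/(N)_j\ge(M)_k/(N)_k$ of its rate.

For the converse, let every $k$-set be a request type and let $p_n=p$. Serving a set when it equals $K$ shows that

$$p^k(1-p)^{N-k}\,\mathbf 1\in\Lambda_N. \tag{1}$$

An allocation policy has total rate at most $\binom Mk p^k$. Let $p\to0$. ∎

### B. MWS: A max-weight policy with superposed allocation

Fix integers $d,w\ge0$ with $d+w\le N$ and

$$2^d\binom{N-d}{w}\le2^M. \tag{2}$$

For a set $D$ of $d$ clients, let $\mathcal X$ contain the strings $x\in\{0,1\}^N$ with exactly $w$ ones outside $D$. By (2), the register has orthonormal states $|x\rangle_S$ indexed by $\mathcal X$. The switch prepares

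$$|\mathcal X|^{-1/2}\sum_{x\in\mathcal X}|x\rangle_S\,|x_1\rangle\cdots|x_N\rangle. \tag{3}$$

The clients in $D$ have ordinary LLEs, and all the others share the rest of the register. We say that request $r$ is *balanced* at $x$ if exactly half of the bits of $x$ in $\Omega(r)\setminus D$ are ones. This includes the case where that set is empty.

> **Algorithm 1 (MWS).** In each slot $t$:
>
> **(S1) Superposed allocation.** Draw a uniformly random $d$-set $D$, prepare (3), and send the outgoing qubits.
>
> **(S2) Requests selection.** Observe $K$. Without reference to $D$, choose $u(t)\in\arg\max_{u\in\mathcal B(K)}\sum_rQ_r(t)u_r$.
>
> **(S3) Requests service.** Measure $S$ in the basis (8) of Section VII-A. The outcome identifies the selected requests that are balanced. After local Pauli corrections, these requests are served.
>
> **(S4) Queue update.** Remove the served requests and add $A(t)$.

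Let $\gamma_j$ be the probability that a request of size $j$ is balanced when $D$ and $x$ are uniform. Counting gives

$$\gamma_j=\sum_{i+2l=j}\frac{j!}{i!\,l!\,l!}\cdot\frac{(d)_i\,(w)_l\,(N-d-w)_l}{(N)_j}. \tag{4}$$

For example, $d=0$ gives $\gamma_2=2w(N-w)/(N(N-1))$.

**Theorem 1.** *Suppose (2) holds, and let $\gamma=\min_r\gamma_{|\Omega(r)|}$. If $\lambda+\epsilon\mathbf 1\in\gamma\Lambda_N$ for some $\epsilon>0$, then under MWS*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{r=1}^R\mathbb E[Q_r(t)]\le\frac R\epsilon.$$

*Proof:* See Section VII-A. ∎

The source of the gain is simple. Under allocation, a bipartite request needs *both* clients to be in the chosen subset. Under MWS with $d=0$, it needs *exactly one* of them to be there, and the measurement erases the information about which one.

MWS stores only the register $S$: each outgoing qubit starts in $|0\rangle$ and is flipped under the control of $S$. Also, the joint state of the outgoing qubits is diagonal in the computational basis. Hence, as in [1], all end-to-end entanglement is created by measuring the memory. For bipartite requests, (S2) is one maximum weighted matching, so the scheduling decision takes polynomial time for all link probabilities.

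### C. The gain in a busy switch

The instance in Proposition 1 has few working links per slot. A large gain also occurs when $p$ is fixed, $N$ grows, and each client has a bounded number of partners.

**Proposition 2.** *There is a constant $c>0$ with the following property. Let $p_n=p$ for all $n$, where $1/p\ge3$ is an integer. For every large even $N$ and $M=\lceil\sqrt p\,N\rceil$, there are bipartite request types, $1/p$ per client, such that no allocation policy supports a common arrival rate above $5p^3$, while MWS supports the common rate $c\,p^{5/2}/\log(1/p)$.*

*Proof:* See Section VII-B. ∎

## IV. Limits on All Quantum Protocols

This section contains the main results of the paper.

### A. Bipartite requests

**Theorem 2.** *Consider the model in Section II. Let $0<\mu<1/8$, let $h(\delta)=\mu$, and let $\mu^{1/3}<\theta<1/2$. Then*

$$2\delta(1-\delta)\le\underline\eta_2(\mu)\le\overline\eta_2(\mu)\le\frac{2\mu\,(1+32\theta)}{(1-\theta)^2\log(\theta^3/\mu)}. \tag{5}$$

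*Consequently, as $\mu\to0$, both $\underline\eta_2(\mu)$ and $\overline\eta_2(\mu)$ equal*

$$(2+o(1))\,\frac{\mu}{\log(1/\mu)}. \tag{6}$$

*Proof:* See Section VII-E. ∎

Thus, to guarantee a small fraction $\eta$ of the full-memory region, a large switch needs $(\tfrac12+o(1))\,\eta\log(1/\eta)$ memories per client, and MWS needs no more. Allocation needs $\sqrt\eta$ memories per client.

The intuition for the converse is as follows. Suppose that the qubit of client $v$ is found in some state $|f\rangle$ with probability only about $\mu$. Multiply the amplitude of $|f\rangle$ by $\sqrt G$, with $G$ slightly below $1/\mu$. This barely changes the norm of the global state and does not change the memory size. However, a Bell pair between $u$ and $v$ that was produced with probability $a$ becomes a state with Schmidt weights $a/2$ and $aG/2$, which carries about $(a/2)\log G$ ebits. By monogamy, a typical client $u$ shares at most about $\mu$ ebits with the memory and $v$. This gives (6).

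The difficulty is that $v$ may be far from pure, because it may be entangled with lost qubits. We overcome this by regenerating $v$ from a slightly enlarged memory. The regenerated qubit has almost the same correlations with $S$ and $u$, and it is nearly pure once we condition on a classical label.

### B. Multipartite requests

**Theorem 3.** *Consider the model in Section II. For each $k\ge2$, there are constants $c_k,C_k>0$ such that, for $0<\mu\le1/2$,*

$$c_k\,\frac{\mu^{\lceil k/2\rceil}}{\log^{\lfloor k/2\rfloor}(1/\mu)}\le\underline\eta_k(\mu)\le\overline\eta_k(\mu)\le C_k\,\mu^{\lceil k/2\rceil}. \tag{7}$$

*The lower bound is attained by MWS.*

*Proof:* See Section VII-F. ∎

Superposition therefore reduces the exponent in Proposition 1 from $k$ to $\lceil k/2\rceil$, and no protocol reduces it further. In particular, requests with three and four clients have the same exponent.

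The upper bounds in (5) and (7) are worst-case statements. Their proofs use all $k$-sets as request types and let $p\to0$. Particular instances can admit larger fractions.

## V. Numerical Evaluation

Table I evaluates Proposition 1 and formula (4) for bipartite requests. We set $d=0$ and take the largest $w\le N/2$ that satisfies (2). The entries come from the closed forms, not from simulation.

**Table I.** Guaranteed fraction of the full-memory capacity region.

| $N$ | $M$ | $w$ | Allocation (MEW) | MWS | Ratio |
|---|---|---|---|---|---|
| 4 | 2 | 1 | 0.167 | 0.500 | 3.0 |
| 16 | 4 | 1 | 0.050 | 0.125 | 2.5 |
| 16 | 12 | 4 | 0.550 | 0.400 | 0.73 |
| 256 | 15 | 2 | 0.00322 | 0.0156 | 4.8 |
| 1024 | 19 | 2 | 0.000326 | 0.00390 | 12.0 |

**Conclusions:** Superposition already helps with four clients and two memories, and the advantage is largest when memory is scarce. With plentiful memory, as in the third row, dedicated LLEs do better than MWS with $d=0$. The choice $d=M$, $w=0$ recovers their guarantee.

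## VI. Conclusions

We have studied the worst-case capacity of a memory-limited switch with one-slot coherence, over all protocols that deliver exact states. For large switches with scarce memory, we obtained the exact asymptotics for bipartite requests and the exact exponent for every fixed request size. In both cases, MWS attains the limit and allocation falls short by an unbounded factor.

We have not determined the logarithmic factors for $k\ge3$, nor the region $\Lambda_M^{\rm q}$ of an individual instance. MWS also needs joint operations on the register, whose cost under gate noise remains to be studied.

## VII. Appendix

### A. Proof of Theorem 1

Fix $D$ and the disjoint requests selected in (S2). Flipping all the bits of a balanced request keeps $x$ in $\mathcal X$ and does not change which selected requests are balanced. Hence, $\mathcal X$ splits into classes

$$\Big\{x^z:=x\oplus\bigoplus_{r\in J}z_r\mathbf 1_{\Omega(r)}\ :\ z\in\{0,1\}^J\Big\},$$

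where $x$ is a representative and $J$ is its set of balanced selected requests. The switch measures in the orthonormal basis that contains, for every class, the vectors

$$2^{-|J|/2}\sum_z(-1)^{c\cdot z}|x^z\rangle_S,\qquad c\in\{0,1\}^J. \tag{8}$$

Such an outcome leaves each request $r\in J$ in the state $(|x_{\Omega(r)}\rangle+(-1)^{c_r}|\bar x_{\Omega(r)}\rangle)/\sqrt2$, where $\bar x$ is the complement of $x$. All other qubits, including the lost ones, are left in computational basis states. Pauli corrections then give exact GHZ states.

Each class occurs with probability proportional to its size. Since $u(t)$ is independent of $D$, we obtain $\mathbb E[b_r(t)\mid Q(t),K]=\gamma_{|\Omega(r)|}u_r(t)\ge\gamma u_r(t)$. The maximization in (S2) now gives

$$\mathbb E[Q(t)\cdot b(t)\mid Q(t)]\ge\gamma\max_{\nu\in\Lambda_N}Q(t)\cdot\nu\ge Q(t)\cdot(\lambda+\epsilon\mathbf 1).$$

We finish with the quadratic drift argument of [16]. Squaring the queue update yields

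$$\mathbb E\big[\|Q(t+1)\|^2-\|Q(t)\|^2\mid Q(t)\big]\le2R-2\epsilon\sum_rQ_r(t).$$

Take expectations, sum over $t\le T$, and divide by $2\epsilon T$. ∎

### B. Proof of Proposition 2

For all large even $N$, there is a $(1/p)$-regular graph on $N$ vertices whose second adjacency eigenvalue is at most $3/\sqrt p$ [17]. Take its edges as request types. Expanding an indicator vector in eigenvectors shows that $M$ vertices span at most a fraction

$$(M/N)^2+3\sqrt p\,M/N=4p+o(1)$$

of the edges. Each spanned edge is served with probability at most $p^2$, which proves the bound for allocation.

A full-memory switch can serve every isolated edge of the graph induced by $K$. This gives each edge a rate of at least $p^2(1-p)^{2/p-2}\ge p^2/e^2$. Apply Theorem 1 with $d=0$ and $w=\lfloor\delta N\rfloor$, where $h(\delta)=\sqrt p$. Condition (2) holds because $\binom Nw\le2^{Nh(\delta)}$, and $\gamma_2\to2\delta(1-\delta)=\Theta(\sqrt p/\log(1/p))$. ∎

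### C. Preliminaries for the converses

*1) Reduction to one request.* For a protocol and a $k$-set $T$, let $a_T$ be the probability that $T$ is served given $K=T$. Let $\alpha_k(N,M)$ be the supremum, over protocols, of the average of $a_T$ over all $k$-sets.

Let all $k$-sets be request types and $p_n=p$. The rate of $T$ is at most $p^k(a_T+Np)$, since $K\supsetneq T$ has probability at most $Np^{k+1}$. Comparing with (1) and letting $p\to0$ gives

$$\eta_k(N,M)\le\alpha_k(N,M). \tag{9}$$

We may assume that the prepared state is a pure state $\psi$. Indeed, a procedure that is exact on a mixture is exact on each component, and its success probability is the average over components. We write $[\psi]_Y$ for the reduced operator of $|\psi\rangle\langle\psi|$ on $Y$, also when $\psi$ is not normalized.

Refine the procedure for $K=T$ so that every party measures whatever it discards and announces all results. Its Kraus operators then have the form

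$$V_\omega=\langle m_\omega|_S\otimes\bigotimes_{v\in T}A_{\omega,v},\qquad\sum_\omega V_\omega^\dagger V_\omega=I,$$

where the $A_{\omega,v}$ are $2\times2$ matrices. Let $\mathcal S_T$ contain the outcomes of positive probability on which $T$ is served, and let $\Gamma$ be the projector onto the GHZ state. Exactness gives

$$\sum_{\omega\in\mathcal S_T}V_\omega[\psi]_{ST}V_\omega^\dagger=a_T\Gamma. \tag{10}$$

Every term in (10) is a positive multiple of $\Gamma$, so the $A_{\omega,v}$ are invertible for $\omega\in\mathcal S_T$. We rescale them to operator norm one, absorbing the factors into $m_\omega$. Tracing the completeness relation over the $k$ qubits then gives

$$\sum_{\omega\in\mathcal S_T}|m_\omega\rangle\langle m_\omega|\le2^kI. \tag{11}$$

*2) Recovery.* Let $s$ be a real random variable with density $\frac\pi2(\cosh\pi s+1)^{-1}$. This is a logistic distribution with $\mathbb E[s^2]=1/3$. Put $z=(1-is)/2$. For a state $\rho_{vZU}$, define

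$$\mathcal R_s(X)=\rho_{vZ}^{z}\big(I_v\otimes\rho_Z^{-z}X\rho_Z^{-\bar z}\big)\rho_{vZ}^{\bar z},$$

with powers taken on supports. Theorem 2.1 of [14], applied to the partial trace over $v$, states that

$$I(v:U|Z)\ge-2\,\mathbb E_s\log\mathrm{Fid}\big(\rho_{vZU},\mathcal R_s(\rho_{ZU})\big),$$

where $\mathrm{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Since $\|\rho-\sigma\|_1^2\le4(1-\mathrm{Fid}^2)$, it follows that

$$\mathbb E_s\|\rho_{vZU}-\mathcal R_s(\rho_{ZU})\|_1\le2\sqrt{I(v:U|Z)}. \tag{12}$$

Note that $\mathcal R_s$ depends only on $\rho_{vZ}$ and $s$, and that $\mathcal R_s(\rho_Z)=\rho_{vZ}$.

*3) Squashed entanglement.* The measure $E_{\rm sq}$ is nonnegative and at most the number of qubits on either side. It equals the entropy of entanglement on pure states and does not increase on average under LOCC [18]. It is continuous [19] and monogamous [20]:

$$E_{\rm sq}(U_1:Y)+E_{\rm sq}(U_2:Y)\le E_{\rm sq}(U_1U_2:Y).$$

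We extend it to unnormalized states by $E_{\rm sq}(c\rho)=cE_{\rm sq}(\rho)$.

*4) A distance bound.* For states $\rho,\sigma$, define

$$\chi^2(\rho\|\sigma)=\sup_{H=H^\dagger}\big\{2\operatorname{tr}H(\rho-\sigma)-\operatorname{tr}\sigma H^2\big\}.$$

Optimizing the eigenvalues of $H$ shows that this is the supremum of $\sum_i\langle i|\rho-\sigma|i\rangle^2/\langle i|\sigma|i\rangle$ over orthonormal bases. We will use

$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le2\chi^2(\rho\|\sigma). \tag{13}$$

To prove it, apply Hölder's inequality to $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$, which gives $\mathrm{Fid}^2\le\operatorname{tr}\sqrt\rho\sqrt\sigma$. The left side of (13) is thus at most $2(1-\mathrm{Fid}^2)$. In some basis, the outcome distributions $P',P$ of $\rho,\sigma$ have classical fidelity $\mathrm{Fid}$ [21, Sec. 9.2.2]. In that basis,

$$1-\mathrm{Fid}^2\le\sum_i\big(\sqrt{P_i'}-\sqrt{P_i}\big)^2\le\sum_i\frac{(P_i'-P_i)^2}{P_i}\le\chi^2(\rho\|\sigma).$$

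### D. Making a client nearly pure

The operations in this subsection are tools of the analysis. They are not part of any protocol.

Consider a qubit $v$ whose state $\rho_v$ has smallest eigenvalue $\beta>0$. To *probe* $v$ means to measure it with the seven effects

$$\frac\beta6\,\rho_v^{-1/2}(I\pm\sigma_a)\rho_v^{-1/2}\quad(a=1,2,3),\qquad I-\beta\rho_v^{-1},$$

where the $\sigma_a$ are the Pauli matrices. Each of the first six outcomes has probability $\beta/3$. If $\beta=0$, we measure in an eigenbasis of $\rho_v$. All effects have rank at most one, so probing a qubit of a pure state leaves the remaining systems in a pure state.

**Lemma 1.** *Let $\psi$ be a unit vector on a qubit $v$ and systems $Z,E$. Let $\iota=I(X:Z)$, where $X$ is the result of probing $v$. Put $\tilde\psi=(2[\psi]_v)^{-1/2}\psi$, or $\tilde\psi=\psi$ if $[\psi]_v$ is pure. For every $s$, there are vectors $\psi_+,\psi_-$ on $vZE$ and one more qubit $v^\circ$, and unit vectors $f_+,f_-$ on $v$, such that:*

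*(a)* $\|\psi_+\|^2+\|\psi_-\|^2=1$;

*(b)* $\mathbb E_s\sum_\pm\|\langle f_\pm|_v\,\psi_\pm\|^2\le32\iota$;

*(c) for every subsystem $U$ of $E$,*

$$\mathbb E_s\Big\|[\psi]_{vZU}-\sum_\pm[\psi_\pm]_{vZU}\Big\|_1\le4\sqrt{I(v:U|Z)_{\tilde\psi}}.$$

*Proof:* If $[\psi]_v$ is pure, take $\psi_+=\psi\otimes|0\rangle_{v^\circ}$, $\psi_-=0$, and $f_\pm$ orthogonal to the state of $v$. Otherwise, let $J=(2[\psi]_v)^{1/2}$ and $\rho=|\tilde\psi\rangle\langle\tilde\psi|$. Then $\rho_v=I/2$, and we can write

$$\rho_{vZ}=\frac12\Big(I\otimes\rho_Z+\sum_{a=1}^3\sigma_a\otimes\Delta_a\Big),\qquad\bar\rho:=\frac I2\otimes\rho_Z.$$

*Step 1: $\rho_{vZ}$ is close to $\bar\rho$.* Let $\beta$ be the smallest eigenvalue of $[\psi]_v$. The first six outcomes of the probe of $\psi$ leave $Z$ in the states $\rho_Z\pm\Delta_a$. Let $I_a$ be the Holevo information of the uniform ensemble $\{\rho_Z\pm\Delta_a\}$. Conditioning on whether one of these six outcomes occurred gives

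$$\iota\ge\frac{2\beta}3\sum_aI_a.$$

In any basis, $\rho_Z\pm\Delta_a$ have outcome distributions of the form $P_i(1\pm l_i)$. By data processing,

$$I_a\ge\sum_iP_i\Big(1-h\big(\tfrac{1-|l_i|}2\big)\Big)\ge\frac12\sum_iP_il_i^2.$$

Hence, $\chi^2(\rho_Z+\Delta_a\|\rho_Z)\le2I_a$.

Next, for $H=I\otimes H_0+\sum_{a=1}^3\sigma_a\otimes H_a$, we have

$$\operatorname{tr}H(\rho_{vZ}-\bar\rho)=\sum_{a=1}^3\operatorname{tr}H_a\Delta_a,\qquad\operatorname{tr}\bar\rho H^2=\sum_{a=0}^3\operatorname{tr}\rho_ZH_a^2.$$

Therefore, $\chi^2(\rho_{vZ}\|\bar\rho)=\sum_a\chi^2(\rho_Z+\Delta_a\|\rho_Z)\le3\iota/\beta$. By (13),

$$\|\sqrt{\rho_{vZ}}-\sqrt{\bar\rho}\|_2^2\le6\iota/\beta. \tag{14}$$

*Step 2: Construction.* Let $|0\rangle,|1\rangle$ be an eigenbasis of $J$, and put $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. The recovery map $\mathcal R_s$ of $\rho_{vZ}$ has the two Kraus operators

$$L_\pm=\rho_{vZ}^{z}\big(|\pm\rangle_v\otimes\rho_Z^{-z}\big).$$

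Rename the qubit $v$ of $\tilde\psi$ as $v^\circ$, and set $\psi_\pm=JL_\pm\tilde\psi$. Here $L_\pm$ acts on $Z$ and creates a new qubit $v$, on which $J$ acts. Then

$$\sum_\pm[\psi_\pm]_{vZU}=J\,\mathcal R_s(\rho_{ZU})\,J,\qquad[\psi]_{vZU}=J\rho_{vZU}J.$$

Taking $U$ trivial proves (a). Since $\|J\|^2\le2$, inequality (12) proves (c).

*Step 3: Near purity.* Let $f_\pm$ be the unit vector along $J^{-1}|\mp\rangle$. Then $\langle f_\pm|J=\sqrt{4\beta(1-\beta)}\,\langle\mp|$. Since $\rho_Z^{-z}\rho_Z^{1/2}$ is a contraction and $\langle\mp|\bar\rho^{\,z}|\pm\rangle=0$,

$$\sum_\pm\|\langle f_\pm|_v\,\psi_\pm\|^2\le4\beta\sum_\pm\big\|\langle\mp|\rho_{vZ}^z|\pm\rangle\big\|_2^2\le4\beta\,\|\rho_{vZ}^z-\bar\rho^{\,z}\|_2^2.$$

For Hermitian operators $B,B'$ with eigenpairs $(b_i,e_i)$ and $(b'_j,e'_j)$, any function $g$ satisfies

$$\|g(B)-g(B')\|_2^2=\sum_{i,j}|g(b_i)-g(b'_j)|^2\,|\langle e_i|e'_j\rangle|^2.$$

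The function $g(x)=x^{1-is}$, with $g(0)=0$, is $\sqrt{1+s^2}$-Lipschitz on $[0,\infty)$. Applying this to the two square roots in (14) gives $\|\rho_{vZ}^z-\bar\rho^{\,z}\|_2^2\le(1+s^2)\,6\iota/\beta$. Finally, $\mathbb E[1+s^2]=4/3$ proves (b). ∎

We now show that both information quantities in Lemma 1 can be made small for a random client.

**Lemma 2.** *Fix $k\ge2$ and $0<\theta<1/2$. Let $\psi$ be a vector on an $m$-qubit register $Y$ and $n$ client qubits. Put $\ell=\lceil\sqrt n\rceil$, and suppose $\lceil\theta n\rceil+k\ell\le n$. There is a random seed, whose law is symmetric in the clients and does not depend on $\psi$, that specifies:*

- *a client $v$ and a set $C$ of at least $n-\lceil\theta n\rceil-k\ell$ other clients;*
- *a register $Y'$ of at most $m+k\ell$ qubits that contains $Y$ and $v$ and is disjoint from $C$.*

*For each seed, there are finitely many vectors $\psi_y$ on $Y'C$ and unit vectors $f_y$ on $v$ such that $\sum_y\|\psi_y\|^2=\|\psi\|^2$ and*

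$$\mathbb E\sum_y\|\langle f_y|_v\,\psi_y\|^2\le\frac{32(m+k\ell)}{\theta n}\,\|\psi\|^2. \tag{15}$$

*Moreover, if $U$ is a uniformly random tuple of distinct clients of $C$, of a fixed length at most $k$, then*

$$\mathbb E\Big\|[\psi]_{YvU}-\sum_y[\psi_y]_{YvU}\Big\|_1\le6n^{-1/4}\|\psi\|^2. \tag{16}$$

*Proof:* We may assume $\|\psi\|=1$. Let $L=\lceil\theta n\rceil$. Order the clients uniformly at random, and cut the last $k\ell$ of them into blocks $W_1,\dots,W_\ell$ of size $k$. Independently, draw $s$ and uniform indices $i\in\{0,\dots,L-1\}$ and $j\in\{0,\dots,\ell-1\}$.

The seed consists of the first $i+1$ clients in order, the blocks $W_1,\dots,W_j$, and $s$. Let $v$ be the client in position $i+1$, and let $C$ contain the clients not named in the seed. Put $Z=YW_1\cdots W_j$ and $Y'=Zvv^\circ$.

Probe the first $i$ clients in turn, each time using the state conditioned on the earlier results. If the results are $x$, a pure state $\psi^x$ remains. Apply Lemma 1 to $\psi^x$, $v$, and $Z$. For $y=(x,\pm)$, let $\psi_y=\sqrt{\mathbb P(x)}\,\psi^x_\pm$, and let $f_y$ be the corresponding unit vector. These objects depend only on $\psi$ and the seed.

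To prove (15), fix the ordering and $j$, and let $X_1,\dots,X_L$ be the results of probing the first $L$ clients in turn. The chain rule and the Holevo bound give

$$\sum_{i=0}^{L-1}I(X_{i+1}:Z\mid X_1,\dots,X_i)=I(X_1,\dots,X_L:Z)\le m+k\ell.$$

Thus, the quantity $\iota$ of Lemma 1 has mean at most $(m+k\ell)/L$. Part (b) of that lemma gives (15).

To prove (16), fix instead the ordering, $i$, and $x$. The state $\tilde\psi^x$ of Lemma 1 does not depend on $j$. In this state,

$$\sum_{j=0}^{\ell-1}I(v:W_{j+1}\mid YW_1\cdots W_j)=I(v:W_1\cdots W_\ell\mid Y)\le2,$$

because $v$ is a qubit. Given the seed, $W_{j+1}$ is a uniformly random $k$-tuple from $C$, so we may take $U$ to be a prefix of it. Also, $[\psi]_{YvU}=\sum_x\mathbb P(x)[\psi^x]_{YvU}$. Part (c) of Lemma 1 and Jensen's inequality bound the left side of (16) by $4\sqrt{2/\ell}\le6n^{-1/4}$. ∎

Both converses amplify the rare states $f_y$. For $G\ge1$, define the operator $F_y$ on $v$ and the vector $\varphi_y$ by

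$$F_y=I+(\sqrt G-1)|f_y\rangle\langle f_y|,\qquad\varphi_y=F_y\psi_y.$$

The inverse $F_y^{-1}$ is a contraction, and (15) gives

$$\mathbb E\sum_y\|\varphi_y\|^2\le\Big(1+\frac{32G(m+k\ell)}{\theta n}\Big)\|\psi\|^2. \tag{17}$$

### E. Proof of Theorem 2

Section VII-A shows that (S1) and (S3) can run any full-memory selection rule while keeping a fraction $\gamma$ of its rates. Hence, $\gamma\Lambda_N\subseteq\Lambda_M^{\rm q}$. Taking $d=0$ and $w=\lfloor\delta N\rfloor$ proves the lower bound in (5). Since $\delta=(1+o(1))\mu/\log(1/\mu)$, statement (6) follows from (5) with $\theta=1/\log(1/\mu)$.

It remains to prove the upper bound. Fix $\mu$ and $\theta$, and put

$$G=\theta^2/\mu,\qquad g=\theta G>1,\qquad\kappa=\tfrac12(1-\theta)\log g.$$

Below, $o(1)$ refers to $N\to\infty$ and is uniform over protocols. Take a protocol with prepared state $\psi$, and apply Lemma 2 with $Y=S$ and $k=2$. Let $u$ be uniform in $C$. By symmetry, $\{u,v\}$ is a uniformly random pair. We bound

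$$\mathcal E:=\mathbb E\sum_yE_{\rm sq}(u:Y')_{\varphi_y}$$

from above and from below.

*Step 1: Upper bound.* For every seed and every $y$, monogamy gives

$$\sum_{u\in C}E_{\rm sq}(u:Y')_{\varphi_y}\le(M+2\ell)\|\varphi_y\|^2.$$

Since $|C|\ge(1-\theta-o(1))N$, inequality (17) yields

$$\mathcal E\le\frac{\mu(1+32\theta)}{1-\theta}+o(1). \tag{18}$$

*Step 2: An LOCC procedure on $\varphi_y$.* Fix the seed, $u$, and $y$. Write $f=f_y$ and $F=F_y$, and let $f^\perp$ be a unit vector orthogonal to $f$. The holder of $Y'$ prepares a dummy qubit in the state

$$\pi=(1-\theta)|f^\perp\rangle\langle f^\perp|+\theta|f\rangle\langle f|.$$

Together with client $u$, it runs the procedure for $K=\{u,v\}$, playing the roles of both the switch and client $v$. It uses the dummy in place of $v$ and leaves the qubit $v$ untouched. At the end, everything except $u$ and $v$ is discarded.

On an outcome $\omega\in\mathcal S_{\{u,v\}}$, the unnormalized state of $uv$ is $B\tau_{y,\omega}B^\dagger$, where $B$ acts on $v$ and

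$$\tau_{y,\omega}=V_\omega[\psi_y]_{Suv}V_\omega^\dagger,\qquad B=\sqrt q\,FA^{-1},\qquad A=A_{\omega,v},\qquad q=\operatorname{tr}A\pi A^\dagger.$$

Let $b_1\le b_2$ be the squared singular values of $B$. Since $\theta G\ge1$, we have $\pi\ge(1-\theta)F^{-2}$. Therefore,

$$b_1=\frac q{\|AF^{-1}\|^2}\ge1-\theta.$$

The arithmetic–geometric mean inequality gives $q^2\ge4\theta(1-\theta)|\det A|^2$, and so

$$b_1b_2=\frac{q^2G}{|\det A|^2}\ge(1-\theta)^2g.$$

A further local filter on $v$ can lower the singular values. We lower $b_1$ to $\min\{b_1,(1-\theta)\sqrt g\}$ and then lower $b_2$ until the product is $(1-\theta)^2g$. Keeping the same notation, we now have

$$1-\theta\le b_1\le b_2,\qquad b_1b_2=(1-\theta)^2g. \tag{19}$$

We drop the other outcomes, whose entanglement is nonnegative. LOCC monotonicity gives

$$E_{\rm sq}(u:Y')_{\varphi_y}\ge\sum_{\omega\in\mathcal S_{\{u,v\}}}E_{\rm sq}(B_{y,\omega}\tau_{y,\omega}B_{y,\omega}^\dagger), \tag{20}$$

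where every $B_{y,\omega}$ satisfies (19).

*Step 3: Entanglement of the output.* Let $B$ satisfy (19), and put $x=b_1/(1-\theta)\ge1$ and $r=b_2/b_1\ge1$. Then $x^2r=g$. The pure state $B\Gamma B^\dagger$ has Schmidt weights $b_1/2$ and $b_2/2$, so

$$E_{\rm sq}(B\Gamma B^\dagger)=\frac{1-\theta}2\,x\,\big[\log(1+r)+r\log(1+1/r)\big].$$

The bracket is at least $\max\{2,\,1+\log r\}$. Its product with $x$ is therefore at least

$$1+\log r+2(x-1)\ge\log r+2\log x=\log g.$$

Hence, $E_{\rm sq}(B\Gamma B^\dagger)\ge\kappa$.

The matrices satisfying (19) form a compact set of invertible matrices. Fix $0<\xi<\kappa$. By uniform continuity, there is $\zeta>0$ such that $E_{\rm sq}(B\tau B^\dagger)\ge\kappa-\xi$ for all these $B$ and all two-qubit states $\tau$ with $\operatorname{tr}\tau(I-\Gamma)\le\zeta$. It follows that every $\tau\ge0$ satisfies

$$E_{\rm sq}(B\tau B^\dagger)\ge(\kappa-\xi)\operatorname{tr}\tau\Gamma-\frac\kappa\zeta\operatorname{tr}\tau(I-\Gamma). \tag{21}$$

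Indeed, both sides are homogeneous in $\tau$, and the right side is negative for the remaining states.

*Step 4: Conclusion.* Insert (21) into (20) and sum over $y$. The resulting lower bound is a linear function of $\sum_y[\psi_y]_{Suv}$, given by an operator of norm at most $\kappa+\kappa/\zeta$. This norm bound does not depend on $N$. By (16), we may replace the sum by $[\psi]_{Suv}$ at an expected cost of $o(1)$. Then (10) gives

$$\mathcal E\ge(\kappa-\xi)\,\mathbb E[a_{\{u,v\}}]-o(1).$$

Combine this with (18) and (9). Letting $N\to\infty$ and then $\xi\to0$ proves (5). ∎

### F. Proof of Theorem 3

*Lower bound.* Use MWS with $d=\lfloor\mu N/2\rfloor$ and $w=\lfloor\delta N\rfloor$, where $h(\delta)=\mu/2$. Condition (2) holds, and $\delta\le\mu/4$. Keeping only the term $l=\lfloor j/2\rfloor$ of (4), we obtain

$$\lim_{N\to\infty}\gamma_j\ge(\mu/2)^{j\bmod2}\,(\delta/4)^{\lfloor j/2\rfloor}.$$

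The right side is nonincreasing in $j$, and $\delta=\Theta(\mu/\log(1/\mu))$. This proves the lower bound in (7).

*Upper bound.* Put $G=1/\mu$ and $\theta=1/(4k)$. We apply Lemma 2, followed by the amplification in (17), $k$ times. The first round starts from the prepared state $\psi$ with $Y=S$. Each later round draws one new seed and applies it to all the amplified vectors of the preceding round. Its register and clients are the preceding $Y'$ and $C$. By symmetry, the selected clients $v_1,\dots,v_k$ form a uniformly random $k$-set $T$.

For large $N$, every round has $n\ge N/2$ and $m+k\ell\le2\mu N$. By (17), the final vectors $\varphi_y$ satisfy

$$\mathbb E\sum_y\|\varphi_y\|^2\le(1+512k)^k. \tag{22}$$

Let $F_{y,i}$ be the amplification applied to $v_i$ along the branch $y$, and let $f_{y,i}$ be its amplified state. Define

$$\sigma_y=\Big[\Big(\bigotimes_{i=1}^kF_{y,i}^{-1}\Big)\varphi_y\Big]_{ST}.$$

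We claim that

$$\mathbb E\Big\|[\psi]_{ST}-\sum_y\sigma_y\Big\|_1=o(1). \tag{23}$$

To see this, form the analogous sum after each round, undoing only the amplifications applied so far. Given the first $i$ seeds, $(v_{i+1},\dots,v_k)$ is a uniformly random tuple of the remaining clients. Also, the register at the start of round $i$ contains $S,v_1,\dots,v_{i-1}$. Hence, (16) applies to each vector entering round $i$. The earlier inverses are contractions, so the sums before and after this round differ in expected trace norm by at most $6(N/2)^{-1/4}(1+512k)^{i-1}$. Adding over the $k$ rounds proves (23).

Next, fix the seeds, $y$, and $\omega\in\mathcal S_T$. Write $A_i=A_{\omega,v_i}$, and choose a unit vector $e_i$ orthogonal to $A_if_{y,i}^\perp$. Then $A_i^\dagger e_i$ is a multiple of $f_{y,i}$ with norm at most one. Therefore,

$$A_i^\dagger\big(I+(G-1)|e_i\rangle\langle e_i|\big)A_i\le F_{y,i}^2. \tag{24}$$

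Measure each qubit $v_i$ in the basis $\{e_i,e_i^\perp\}$, and let $\Pi$ project onto the results in which at least $\lceil k/2\rceil$ qubits are found in $e_i$. Then

$$\bigotimes_i\big(I+(G-1)|e_i\rangle\langle e_i|\big)\ge G^{\lceil k/2\rceil}\,\Pi. \tag{25}$$

Every qubit of a GHZ state is maximally mixed, so in that state the number of results $e_i$ has mean $k/2$. This number is at most $k$ on $\Pi$ and at most $(k-1)/2$ off $\Pi$. Hence, $\operatorname{tr}\Pi\Gamma\ge1/(k+1)$. Split any vector into its GHZ component $x$ and the orthogonal remainder $x'$. The inequality $\|\Pi(x+x')\|^2\ge\frac12\|\Pi x\|^2-\|x'\|^2$ then gives

$$\Pi\ge\Xi:=\frac\Gamma{2k+2}-(I-\Gamma). \tag{26}$$

Since $\|\varphi_y\|^2=\operatorname{tr}(\sigma_y\bigotimes_iF_{y,i}^2)$, inequalities (11) and (24)–(26) give

$$2^k\|\varphi_y\|^2\ge\sum_{\omega\in\mathcal S_T}\operatorname{tr}\Big(\langle m_\omega|\sigma_y|m_\omega\rangle\bigotimes_iF_{y,i}^2\Big)\ge G^{\lceil k/2\rceil}\operatorname{tr}\Big(\sigma_y\sum_{\omega\in\mathcal S_T}V_\omega^\dagger\,\Xi\,V_\omega\Big).$$

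The operator $\sum_{\omega\in\mathcal S_T}V_\omega^\dagger\Xi V_\omega$ does not depend on $y$ and has norm at most one. By (10), its expectation in $[\psi]_{ST}$ is $a_T/(2k+2)$. Summing over $y$, averaging over the seeds, and using (22) and (23), we obtain

$$\mathbb E[a_T]\le(2k+2)\,2^k(1+512k)^k\,\mu^{\lceil k/2\rceil}+o(1),$$

uniformly over protocols. By (9), this proves the upper bound in (7). ∎
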